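\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Per-Node Generalization Bounds for Distributed Learning with Bregman Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barnes, Dytso, and Poor showed that, for linear and location models with a Bregman loss, averaging the models of $K$ nodes improves the mutual information bound on expected generalization error by a factor of $1/K$. We give a short, self-contained proof that covers both cases of their theorem at once. The loss of the averaged model is the average of the local losses minus a Jensen gap, and each training point is a test point for every node but one. The Jensen gap cancels for location models, and the theorem's extra assumption for linear models says exactly that its contribution is nonpositive. The information bounds then follow from two uses of $\log t\le t-1$. As by-products, the extra assumption is shown to hold for well-specified least squares and to be impossible to omit in general.
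\end{abstract}

\section{Introduction}
The generalization error of a learning algorithm is the amount by which its loss on fresh data exceeds its loss on the training data. Under a tail condition on the loss, the expected value of this error is controlled by the mutual information between the model and the training set \cite{russo_zou,xu_raginsky}, or between the model and the individual training points \cite{bu}.

When $K$ nodes train separately and their models are averaged, more is true. The main theorem of Barnes, Dytso, and Poor \cite[Theorem 4]{bdp} gains a factor of $1/K$ for Bregman losses, and involves only the information that each node's model carries about that node's data. Their proof applies the leave-one-out expansion of \cite{ssss} to the whole system. It expands the divergences for the original and retrained models, cancels terms in expectation, and extracts the factor $1/K$. It then restores the canceled terms and reverses the expansion at each node. The argument ends with the bound of \cite{bu}, concavity of an inverse Legendre transform, and the chain rule for entropy. The details are written out for location models only. Later treatments of location models also use ghost samples. Chor, Sefidgaran, and Zaidi \cite{chor} extend the leave-one-out argument to several rounds, and Wang, Long, and Mao \cite{wang} obtain a conditional mutual information version from supersamples.

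In this note, we compare the averaged model directly with the local models from which it was built. Up to a Jensen gap, its loss is the mean loss of the model of a uniformly chosen node. That node has seen a given training point with probability $1/K$, which accounts for the whole improvement. One subtraction thus replaces the leave-one-out expansion, the cancellation, and their reversal. A retrained model appears only because the assumption for linear models is phrased in terms of one.

The ingredients are known. The identity for the Jensen gap is the ambiguity decomposition of Krogh and Vedelsby \cite{krogh}; for Bregman forms of it, see \cite{banerjee,wood}. The difference between test and training Jensen gaps has also been used to derandomize PAC-Bayes bounds \cite{paquin}. The last part of our proof is the usual change of measure argument \cite{xu_raginsky,bu}, written out so that no generalization bound needs to be quoted. Our contribution is the use of the decomposition to reduce the network to a single node, and the resulting interpretation of the assumption for linear models.

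\subsection{Technical Preliminaries}
Data points are drawn i.i.d.\ from a distribution $\pi$. Throughout, $Z\sim\pi$ is a test point, independent of all training data and models. Given a loss $\ell\ge0$, a possibly randomized algorithm $\A$, and a training set $S=(Z_1,\ldots,Z_n)$, the generalization error of $W=\A(S)$ is
$$\Delta_\A(S)=\int\ell(W,z)\,\pi(dz)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\;.$$

The mutual information of a pair $(U,V)$ is $I(U;V)=\E[\log r(U,V)]$, where $r$ is the density of $P_{U,V}$ with respect to $P_U\otimes P_V$. It is $+\infty$ if there is no such density. We need only the following easy half of the Donsker--Varadhan formula.

\begin{lem}[Change of Measure]\label{lem:change}
If $I(U;V)<\infty$ and $h\ge0$ has mean at most one under $P_U\otimes P_V$, then
$$\E[\log h(U,V)]\le I(U;V)\;.$$
\end{lem}
\begin{proof}
Almost surely $r(U,V)>0$, and there $\log h\le\log r+h/r-1$. Take expectations, and note that
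\[
\E\left[\frac{h(U,V)}{r(U,V)}\right]=\int_{\{r>0\}}h\,d(P_U\otimes P_V)\le1\;.\qedhere
\]
\end{proof}

Fix $b\in(0,\infty]$ and a function $\psi:[0,b)\to[0,\infty)$. For $y\in[0,\infty]$, set
\begin{equation}\label{eq:psi}
\psi^{*-1}(y)=\inf_{0<\lambda<b}\frac{y+\psi(\lambda)}{\lambda}\;.
\end{equation}

\begin{ass}\label{ass:tail}
The mean $m=\E[\ell(W,Z)]$ is finite, and
$$\log\E\big[e^{\lambda(m-\ell(W,Z))}\big]\le\psi(\lambda)\quad\text{for }0<\lambda<b\;.$$
\end{ass}
\noindent This is Assumption 1 of \cite{bdp} with the sign of $\lambda$ reversed. The normalization $\psi(0)=\psi'(0)=0$ imposed there will not be needed.

Finally, the Bregman divergence \cite{bregman} generated by a strictly convex $C^1$ function $F$ is
$$D_F(p,q)=F(p)-F(q)-\langle\nabla F(q),p-q\rangle\ge0\;.$$
Its relevant feature is that $D_F(p,q)-F(p)$ is affine in $p$.

\section{Distributed Learning and Model Averaging}
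Node $k\in\{1,\ldots,K\}$ holds $S_k=(Z_{1,k},\ldots,Z_{n,k})$, where all $nK$ points are i.i.d.\ from $\pi$. It computes $W_k=\A_k(S_k)\in\mathbb{R}^d$, possibly using randomness that is independent of the data. On the pooled training set $S=(S_1,\ldots,S_K)$, the network outputs
$$\widehat W=\A(S)=\frac1K\sum_{k=1}^KW_k\;.$$
We write $m_k=\E[\ell(W_k,Z)]$.

\subsection{Per-Node Bounds}
For linear models, the data are labeled pairs $Z=(X,Y)$, and the theorem requires Assumption 3 of \cite{bdp}. We state it with the test point serving as the replacement sample.

\begin{ass}\label{ass:linear}
For each $i,k$, let $W_k'$ and $\widehat W'$ be the values of $W_k$ and $\widehat W$ when $Z_{i,k}$ is replaced by $Z=(X,Y)$ and everything else is kept fixed. Then the following expectations are finite and satisfy
\begin{align}
&\E\big[F(\langle X,\widehat W\rangle)-F(\langle X,\widehat W'\rangle)\big]\nonumber\\
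&\qquad\le\frac1K\,\E\big[F(\langle X,W_k\rangle)-F(\langle X,W_k'\rangle)\big]\;.\label{eq:linear}
\end{align}
\end{ass}

\begin{thm}[Bregman Losses -- Theorem 4 in \cite{bdp}]\label{thm:main}
Let every $W_k$ satisfy Assumption \ref{ass:tail}, and suppose that either
\begin{itemize}
\item[(i)] $\ell(w,(x,y))=D_F(\langle x,w\rangle,y)$ and Assumption \ref{ass:linear} holds, or
\item[(ii)] $\ell(w,z)=D_F(w,z)$.
\end{itemize}
Then
\begin{align}
\E[\Delta_\A(S)]&\le\frac1{nK^2}\sum_{i,k}\psi^{*-1}\big(I(W_k;Z_{i,k})\big)\label{eq:first}\\
&\le\frac1{K^2}\sum_{k=1}^K\psi^{*-1}\left(\frac{I(W_k;S_k)}n\right)\;.\label{eq:second}
\end{align}
In case (ii), moreover,
\begin{equation}\label{eq:identity}
\E[\Delta_\A(S)]=\frac1{K^2}\sum_{k=1}^K\E[\Delta_{\A_k}(S_k)]\;.
\end{equation}
\end{thm}

\begin{proof}
Write $F_z(w)$ for $F(\langle x,w\rangle)$ in case (i) and for $F(w)$ in case (ii). Consider the Jensen gap
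\begin{align}
J(z)&=\frac1K\sum_{j=1}^K\ell(W_j,z)-\ell(\widehat W,z)\label{eq:gap}\\
&=\frac1K\sum_{j=1}^KF_z(W_j)-F_z(\widehat W)\;.\label{eq:gapF}
\end{align}
Line \eqref{eq:gapF} holds because $\ell(w,z)-F_z(w)$ is affine in $w$. We have $J\ge0$ by convexity and $\E[J(Z)]\le\frac1K\sum_jm_j<\infty$, so we may define
$$\delta_{i,k}=\E[J(Z_{i,k})]-\E[J(Z)]\;.$$
In case (ii), $J$ does not depend on $z$, so $\delta_{i,k}=0$. In case (i), exchange the i.i.d.\ points $Z_{i,k}$ and $Z$ in the first expectation. By \eqref{eq:gapF}, $\delta_{i,k}$ is then the left side of \eqref{eq:linear} minus the right side, so $\delta_{i,k}\le0$.

For $j\ne k$, the point $Z_{i,k}$ is independent of $W_j$, so $\E[\ell(W_j,Z_{i,k})]=m_j$. Hence, if we evaluate \eqref{eq:gap} at $Z$ and at $Z_{i,k}$ and subtract the expectations, only node $k$ remains:
\begin{equation}\label{eq:key}
\E\big[\ell(\widehat W,Z)-\ell(\widehat W,Z_{i,k})\big]=\frac{g_{i,k}}K+\delta_{i,k}\;,
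\end{equation}
where $g_{i,k}=m_k-\E[\ell(W_k,Z_{i,k})]\in[-\infty,\infty)$. The left side averages over $i,k$ to $\E[\Delta_\A(S)]$, and $g_{i,k}$ averages over $i$ to $\E[\Delta_{\A_k}(S_k)]$. This proves \eqref{eq:identity}.

By Assumption \ref{ass:tail}, we may apply Lemma \ref{lem:change} to $(W_k,Z_{i,k})$ with $h=e^{\lambda(m_k-\ell)-\psi(\lambda)}$ for any $\lambda\in(0,b)$. This gives
$$\lambda g_{i,k}-\psi(\lambda)\le I(W_k;Z_{i,k})\;,$$
which also holds trivially when the right side is infinite. Thus $g_{i,k}\le\psi^{*-1}(I(W_k;Z_{i,k}))$, and averaging \eqref{eq:key} proves \eqref{eq:first}.

We prove \eqref{eq:second} for each $k$ separately, and may assume that $I(W_k;S_k)<\infty$. Each pair $(W_k,Z_{i,k})$ then has a density $r_i$ with respect to $P_{W_k}\otimes\pi$, and $\int r_i(w,z)\,\pi(dz)=1$ for $P_{W_k}$-almost every $w$. So $h=\prod_ir_i(w,z_i)$ has mean one under $P_{W_k}\otimes\pi^n$, and Lemma \ref{lem:change} gives $\sum_iI(W_k;Z_{i,k})\le I(W_k;S_k)$. Using the same $\lambda$ in \eqref{eq:psi} for every $i$,
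$$\frac1n\sum_{i=1}^n\psi^{*-1}\big(I(W_k;Z_{i,k})\big)\le\frac{I(W_k;S_k)/n+\psi(\lambda)}\lambda\;.$$
Taking the infimum over $\lambda$ proves \eqref{eq:second}.
\end{proof}

The gap $J(z)$ measures how much the local models disagree at $z$. The proof shows that \eqref{eq:linear} is equivalent to $\delta_{i,k}\le0$ whenever the $m_j$ and the expectations in \eqref{eq:linear} are finite. In words, Assumption \ref{ass:linear} asks that the local models disagree no more, on average, at a training input than at a fresh one.

\section{Examples}
This section is not needed for Theorem \ref{thm:main}. It applies the interpretation above to the question, raised in \cite{bdp}, of when Assumption \ref{ass:linear} holds. We take linear models with $F(t)=t^2$, so that $\ell$ is the squared loss and $J(z)$ is the empirical variance of the $K$ predictions $\langle x,W_j\rangle$.

First, the assumption cannot simply be deleted. Let $K=2$, $n=1$, and $Y=0$, and let $X$ be uniform on the standard basis $\{e_1,e_2\}$ of $\mathbb{R}^2$. A node that sees $e_a$ outputs the vector with an independent fair sign in coordinate $a$ and with $1$ in the other coordinate. Every local loss equals $1$, so Assumption \ref{ass:tail} holds with $\psi=0$ and $b=\infty$. Since $I(W_k;S_k)\le\log2$, the bounds \eqref{eq:first} and \eqref{eq:second} are both zero.

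On the other hand, $\ell(\widehat W,z)=1-J(z)$, where $J(z)$ is the indicator that the two predictions differ. At a training point they differ with probability $\frac12$. At a test point they are independent and each equals $-1$ with probability $\frac14$, so they differ with probability $\frac38$. Hence $\E[\Delta_\A(S)]=\frac18>0$.

Second, the assumption does hold for well-specified least squares. In \cite{bdp} this was tested by Monte Carlo simulation.

\begin{cor}[Least Squares]
Let $Y=\langle X,w_0\rangle+N$, where $N$ is independent of $X$ with mean zero and variance $\sigma^2<\infty$, and let $\Sigma=\E[XX^\top]$ be finite. Suppose that $G_k=\sum_iX_{i,k}X_{i,k}^\top$ is almost surely invertible and that $\E[G_k^{-1}]$ is finite. If each $W_k$ is the least squares estimate from $S_k$, then Assumption \ref{ass:linear} holds.
\end{cor}
\begin{proof}
Given all training and test inputs, the $W_j$ are independent with common mean $w_0$ and covariances $\sigma^2G_j^{-1}$. At any of these inputs $x$, the conditional mean of $J$ is therefore
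$$\frac{(K-1)\sigma^2}{K^2}\sum_{j=1}^Kx^\top G_j^{-1}x\;.$$
The terms with $j\ne k$ have the same expectation at $X_{i,k}$ as at $X$. For $j=k$,
\begin{align}
\E\big[X_{i,k}^\top G_k^{-1}X_{i,k}\big]&=\frac dn=\E\big[X^\top(n\Sigma)^{-1}X\big]\label{eq:leverage}\\
&\le\E\big[X^\top G_k^{-1}X\big]<\infty\;.\label{eq:jensen}
\end{align}
Line \eqref{eq:leverage} holds because the $n$ variables $X_{i,k}^\top G_k^{-1}X_{i,k}$ are identically distributed and sum to $d$. Line \eqref{eq:jensen} is Jensen's inequality for the convex map $G\mapsto x^\top G^{-1}x$ on positive definite matrices. Thus $\delta_{i,k}\le0$. The same display shows that all the predictions involved have finite second moments, so the $m_j$ and the expectations in \eqref{eq:linear} are finite.
\end{proof}

For each value of $w_0$, this covers the regression example simulated in \cite{bdp}, in which $d=1$, $n=10$, $X$ is standard Gaussian, and $\E[G_k^{-1}]=\frac18$.

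\begin{thebibliography}{12}

\bibitem{russo_zou}
D.~Russo and J.~Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Transactions on Information Theory}, vol.~66, no.~1, pp. 302--323, 2020.

\bibitem{xu_raginsky}
A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{bu}
Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol.~1, no.~1, pp. 121--130, 2020.

\bibitem{bdp}
L.~P. Barnes, A.~Dytso, and H.~V. Poor, ``Improved information theoretic generalization bounds for distributed and federated learning,'' in \emph{Proceedings of the IEEE International Symposium on Information Theory (ISIT)}, 2022. Statements and numbering follow arXiv:2202.02423.

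\bibitem{ssss}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{Journal of Machine Learning Research}, vol.~11, pp. 2635--2670, 2010.

\bibitem{chor}
R.~Chor, M.~Sefidgaran, and A.~Zaidi, ``More communication does not result in smaller generalization error in federated learning,'' arXiv:2304.12216, 2023.

\bibitem{wang}
Z.~Wang, C.~Long, and Y.~Mao, ``Generalization in federated learning: A conditional mutual information framework,'' in \emph{Proceedings of the International Conference on Machine Learning (ICML)}, 2025, arXiv:2503.04091.

\bibitem{krogh}
A.~Krogh and J.~Vedelsby, ``Neural network ensembles, cross validation, and active learning,'' in \emph{Advances in Neural Information Processing Systems}, vol.~7, 1995.

\bibitem{banerjee}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh, ``Clustering with Bregman divergences,'' \emph{Journal of Machine Learning Research}, vol.~6, pp. 1705--1749, 2005.

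\bibitem{wood}
D.~Wood, T.~Mu, A.~M. Webb, H.~W.~J. Reeve, M.~Luj\'an, and G.~Brown, ``A unified theory of diversity in ensemble learning,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

\bibitem{paquin}
A.~Lemire Paquin, B.~Chaib-Draa, and P.~Gigu\`ere, ``Smoothness-based derandomization of PAC-Bayes bounds,'' arXiv:2606.19105, 2026.

\bibitem{bregman}
L.~M. Bregman, ``The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~7, no.~3, pp. 200--217, 1967.

\end{thebibliography}

\end{document}
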